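# A Sharp Parameter Bound and the Exact Last-Iterate Rate of a Distributed Parallel ADMM Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Guo, Wang and Wu proposed a distributed parallel Alternating Direction Method of Multipliers (ADMM) with two proximal parameters $\epsilon_1,\epsilon_2>0$. They stated that its states converge and that its averaged iterates have rate $O(1/k)$. In this paper, both statements are strengthened without changing the algorithm. Convergence is proved whenever $1+2\epsilon_2$ and $3+2\epsilon_1$ are positive and their reciprocals sum to at most $4/3$, and this constant cannot be increased. For the original parameters and scalar convex costs, the worst-case residual of the last iterate is shown to be $(1+o(1))R/k$ on every connected graph, where $R$ is the initial distance to the saddle points. The leading constant is therefore independent of the network. The transient before this rate holds has length $\Theta(\tau\log\tau)$, where $\tau$ is the maximal commute time of the graph. Examples give the matching lower bounds.

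## I. Introduction

In sensor networks, power systems and distributed learning, $n$ agents often have to solve
$$\min_{u\in\mathbb R^d}\ \sum_{i=1}^n f_i(u),\tag{1}$$
where the convex cost $f_i$ is known only to agent $i$ and messages travel along the edges of a graph.

Subgradient methods [2] and ADMM-based methods are the two usual approaches. The ADMM of Wei and Ozdaglar [3] updates the agents one after another. Liu, Guo, Wang and Wu [1] made it parallel while keeping one multiplier per edge. They work with $d=1$ and $\epsilon_1,\epsilon_2>0$. Their Theorem 1 asserts convergence of the states, and their Theorem 2 gives an $O(1/k)$ bound for the running average. Ergodic bounds with explicit network dependence are given in [4], and linear rates for smooth strongly convex costs in [4], [5].

For the last iterate of ADMM with general convex costs, the known bounds on the unsquared residual are $O(k^{-1/2})$ and $o(k^{-1/2})$ [6]–[8]. For classical ADMM on vector problems, the exponent $1/2$ cannot be improved [8], [9]. Last-iterate rates $O(1/k)$ and $o(1/k)$ are available once momentum or anchoring is added [10]–[12]. As for the parameters, thresholds involving $4/3$ are known for the proximal augmented Lagrangian and Chambolle–Pock methods [13], [14]. The algorithm of [1] differs from these methods by an explicit skew-symmetric term.

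In this paper, the unmodified algorithm of [1] is analyzed. The main results are as follows.

1. In every dimension, convergence and the ergodic rate hold on a region that contains the closed quadrant $\epsilon_1,\epsilon_2\ge0$ and also points with a negative parameter. This covers the choice $\epsilon_1=\epsilon_2=0$, which is used in the simulations of [1] but excluded from its theorems. The constant defining the region is best possible.
2. In the setting of [1], the worst-case last-iterate residual is asymptotic to $R/k$ on every graph. The constant $1$ is the same as in the bound for the accelerated proximal point method [11].
3. The effect of the network is determined up to constant factors on every graph. For $\varepsilon\le c\tau^{-1/2}$, reaching residual $\varepsilon R$ takes
$$\Theta\Big(\frac1\varepsilon+\tau\log\frac1{\tau\varepsilon^2}\Big)$$
iterations in the worst case. The upper bound extends to nonseparable vector costs under an angle condition.

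The first result uses convexity across several time steps, in the manner of Zames–Falb multipliers [15]. The rate proof adapts the classical estimate for gradient flows [16], after showing that either the primal or the dual error is small at every iteration. Transient times to a network-independent rate have been studied for stochastic gradient methods in [17].

Section II states the problem and Section III recalls the algorithm. Section IV contains the convergence analysis, Section V gives the worst-case examples, and Section VI concludes.

*Notation:* $\Delta v^k=v^k-v^{k-1}$, $\Delta^2v^k=\Delta v^k-\Delta v^{k-1}$ and $\|v\|_Q^2=\langle v,Qv\rangle$. Matrices act blockwise on vectors with entries in $\mathbb R^d$. In formulas for a single edge, $uv$ means $\langle u,v\rangle$ and $u^2$ means $\|u\|^2$. The convex conjugate of $F$ is $F^{\rm c}$.

## II. Problem Statement

### A. The consensus problem

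The agents $1,\dots,n$, with $n\ge2$, form a connected undirected graph with $m$ edges. An edge is written $e_{ij}$ with $i<j$. The neighbor set $N_i$ splits into the predecessors $P_i=\{j\in N_i:j<i\}$ and the successors $S_i=N_i\setminus P_i$. Let $D=\operatorname{diag}(|N_i|)$, and define edge-node matrices by
$$[Bx]_{ij}=x_i,\qquad [Ex]_{ij}=-x_j,\qquad A=B+E .$$
With $F(x)=\sum_if_i(x_i)$, Problem (1) becomes $\min\{F(x):Ax=0\}$. A pair $(x^*,\lambda^*)$ is a saddle point of $F(x)-\langle\lambda,Ax\rangle$ exactly when $Ax^*=0$ and $A^{\rm T}\lambda^*\in\partial F(x^*)$.

### B. The commute time

Let $\Omega$ be the largest effective resistance between two nodes, that is, the least constant such that
$$\|u_i-u_j\|^2\le\Omega\|Au\|^2\quad\text{for all }u,i,j.\tag{2}$$
Put $\tau=2m\Omega$. This is the maximal commute time of the simple random walk [18]. It equals $2(n-1)$ on the complete graph and $2(n-1)^2$ on the path. Testing (2) with the indicator of a node of least degree gives $\tau\ge n$.

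Let $\Pi$ be the orthogonal projection onto the range of $A$. Then
$$\|\Pi\lambda\|\le\sqrt\Omega\,\sum_i\big\|[A^{\rm T}\lambda]_i\big\|.\tag{3}$$
To see this, write $\Pi\lambda=Au$ with $u_1=0$, and apply (2) to $\|Au\|^2=\langle u,A^{\rm T}\lambda\rangle$.

## III. The Distributed Parallel ADMM Algorithm

Algorithm 2 of [1] starts from any $(x^0,\lambda^0)$ and a penalty $\rho>0$. All agents compute in parallel
$$\begin{aligned}x_i^{k+1}=\operatorname*{argmin}_u\Big\{&f_i(u)+\Big\langle\sum_{j\in P_i}\lambda_{ji}^k-\sum_{j\in S_i}\lambda_{ij}^k-\rho\sum_{j\in P_i}(x_j^k-x_i^k),\,u\Big\rangle\\&+\frac\rho2\sum_{j\in N_i}\|u-x_j^k\|^2+\rho\big((1+\epsilon_1)|P_i|+\epsilon_2|S_i|\big)\|u-x_i^k\|^2\Big\},\\ \lambda_{ij}^{k+1}=\lambda_{ij}^k-\rho(&x_i^{k+1}-x_j^k).\end{aligned}\tag{4}$$
Set
$$a=1+2\epsilon_2,\qquad b=3+2\epsilon_1 .$$
We always assume $a,b>0$, so each subproblem is strongly convex. Dividing the costs and multipliers by $\rho$ reduces (4) to $\rho=1$, which is assumed in the rest of this section and in all proofs.

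Put $w=(x,\lambda)$ and $\mu=\lambda-Ex$. On a single edge $e_{ij}$, write $p=x_i$ and $q=x_j$, and drop the subscripts of $\lambda$ and $\mu$. For $k\ge1$, the dual update reads
$$\Delta\mu^k=-Ax^k.\tag{5}$$
The primal update is equivalent to $y^k\in\partial F(x^k)$, where each edge $e_{ij}$ contributes
$$\mu^{k-1}-p^{k-1}-a\Delta p^k\ \text{ to }y_i^k,\qquad-\mu^{k-1}+2p^{k-1}-q^{k-1}-b\Delta q^k\ \text{ to }y_j^k.\tag{6}$$
By (5), these contributions equal $\lambda^k-(a-1)\Delta p^k$ and $-\lambda^k-\Delta\mu^k-2\Delta p^k-(b-1)\Delta q^k$. They define a linear map $M$ such that
$$y^k=A^{\rm T}\lambda^k-M\Delta w^k.\tag{7}$$
Relations (5) and (6) are linear, so the differences $(\Delta w^k,\Delta y^k)$ also satisfy them for $k\ge2$.

**Remark 1.** In matrix form, (6) is
$$y^k=A^{\rm T}\mu^{k-1}-(aB^{\rm T}B+bE^{\rm T}E)\Delta x^k-(A^{\rm T}A+E^{\rm T}B-B^{\rm T}E)x^{k-1},$$
which displays the skew-symmetric term. Equations (18) and (21) of [1] have $B^{\rm T}E$ where the sum over predecessors gives $E^{\rm T}B$. For this reason, no estimate from [1] is used below.

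## IV. Convergence Analysis

The two assumptions of [1] are imposed throughout, with infinite values allowed.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.

**Assumption 2.** A saddle point exists.

To *center* at a saddle point $(x^*,\lambda^*)$ means to subtract it from the iterates and to replace $f_i$ by $f_i(x_i^*+\cdot)-f_i(x_i^*)-\langle[A^{\rm T}\lambda^*]_i,\cdot\rangle$. This preserves (5)–(7) and gives $f_i\ge f_i(0)=0$. Consequently, for $k\ge1$,
$$F\ge0,\qquad F^{\rm c}\ge0,\qquad g_k:=\langle x^k,y^k\rangle=F(x^k)+F^{\rm c}(y^k).\tag{8}$$
The original objective error equals the centered value $F(x)$ plus $\langle\lambda^*,Ax\rangle$.

### A. Convergence of the states

Suppose that $1/a+1/b\le4/3$. Then there are $\kappa>0$ and $b_0\ge0$ with
$$a=\tfrac34(1+1/\kappa),\qquad b=\tfrac34(1+\kappa)+b_0 .$$
On each edge put $h^k=q^k-p^{k-1}$, and define
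$$\begin{aligned}G(p,q)&=(3p+q)^2+4(\tfrac1\kappa-1)p^2+4(\kappa-1)q^2+4\tfrac{1-\kappa}{1+\kappa}(p-q)^2,\\U^k&=\sum_{\rm edges}\Big[2\big(\mu^k+\tfrac14(p^k-q^k)\big)^2+\tfrac38G(p^k,q^k)+2b_0(q^k)^2\Big],\\Z^k&=\sum_{\rm edges}\Big[\frac{3\big((\kappa-1)\Delta p^k-2\kappa h^k\big)^2}{4\kappa(1+\kappa)}+\frac{3\big((\kappa-1)\Delta q^k+2h^k\big)^2}{4(1+\kappa)}+b_0(\Delta q^k)^2\Big].\end{aligned}$$

**Lemma 1.** The form $G$ is positive semidefinite, and $G(p,q)+(p-q)^2$ is positive definite. Any sequences satisfying (5) and (6) obey
$$\langle y^k,3x^k+x^{k-1}\rangle=U^{k-1}-U^k-Z^k.\tag{9}$$

*Proof.* The matrix of $G$ is
$$\frac1{1+\kappa}\begin{bmatrix}(\kappa^2+13\kappa+4)/\kappa&7\kappa-1\\7\kappa-1&4\kappa^2-3\kappa+1\end{bmatrix}.$$
Its first entry is positive and its determinant is $4(\kappa-1)^2/\kappa\ge0$. Moreover $G(p,p)\ge16p^2$. This proves the first sentence.

Identity (9) is checked on one edge. First let $a=b=3/2$. Put $l^k=\mu^k+p^k$ and $H^k=3p^k+q^k$, so that $\Delta l^k=h^k$. The contributions (6) become
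$$l^{k-1}-\tfrac12(H^k-h^k)\quad\text{and}\quad-l^{k-1}+\tfrac12(H^{k-1}-3h^k).$$
In (9) they multiply $H^k-h^k$ and $H^{k-1}+3h^k$, respectively. The two products add up to
$$-\Delta\big[2(l-\tfrac14H)^2+\tfrac38H^2\big]^k-3(h^k)^2,$$
and $l-\frac14H=\mu+\frac14(p-q)$.

Changing $a$ by $a'$ adds
$$-a'\Delta p^k(3p^k+p^{k-1})=-a'\big(2\Delta[p^2]^k+(\Delta p^k)^2\big).$$
Changing $b$ has the same effect with $q$ in place of $p$. Here the changes are $a'=\frac34(\frac1\kappa-1)$ and $b'+b_0$, where $b'=\frac34(\kappa-1)$. Finally, expansion shows that $3h^2+a'(\Delta p)^2+b'(\Delta q)^2$ equals the first two terms in the definition of $Z^k$ plus
$$\tfrac32\tfrac{1-\kappa}{1+\kappa}\big[(\Delta p-h)^2-(\Delta q-h)^2\big].$$
Since $\Delta p^k-h^k=p^k-q^k$ and $\Delta q^k-h^k=p^{k-1}-q^{k-1}$, this accounts for the last term of $G$. ∎

The following theorem extends Theorems 1 and 2 of [1].

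**Theorem 1.** Let Assumptions 1 and 2 hold, let $a,b>0$, and suppose that
$$\frac1{1+2\epsilon_2}+\frac1{3+2\epsilon_1}\le\frac43.\tag{10}$$
Then the iterates of (4) converge to a saddle point $(x^*,\lambda^*)$, and $F(x^k)\to F(x^*)$. The averages $\bar x^k=\frac1k\sum_{t=1}^kx^t$ satisfy $|F(\bar x^k)-F(x^*)|+\|A\bar x^k\|=O(1/k)$. The statement becomes false if $4/3$ is replaced by any larger number.

*Proof.* **Step 1: a Lyapunov function.** Center at any saddle point and let $k\ge3$. Let $\tilde U^k\ge0$ be the form $U^k$ evaluated on the differences. Adding (9) for the iterates and for their differences gives
$$\sigma_k:=\langle y^k,3x^k+x^{k-1}\rangle+\langle\Delta y^k,3\Delta x^k+\Delta x^{k-1}\rangle\le-\Delta U^k-\Delta\tilde U^k-Z^k .$$
Regrouping the left side,
$$\sigma_k=2g_k+2g_{k-1}+3\langle x^k,\Delta y^k\rangle+\langle y^k,x^k-x^{k-2}\rangle-\langle y^k,x^{k-1}\rangle+\langle y^{k-1},x^{k-2}\rangle .$$
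By convexity,
$$\langle x^k,\Delta y^k\rangle\ge F^{\rm c}(y^k)-F^{\rm c}(y^{k-1}),\qquad\langle y^k,x^k-x^{k-2}\rangle\ge F(x^k)-F(x^{k-2}).$$
Hence $\sigma_k\ge2g_k+\Delta J^k$, where
$$J^k=3F^{\rm c}(y^k)+F(x^k)+F(x^{k-1})-\langle y^k,x^{k-1}\rangle .$$
By (8) and the Fenchel–Young inequality, $J^k\ge0$. Thus $V^k=U^k+\tilde U^k+J^k$ is nonnegative and
$$V^k+Z^k+2g_k\le V^{k-1}.\tag{11}$$

In particular, $\mu^k+\frac14Ax^k=\frac14(3\mu^k+\mu^{k-1})$ is bounded. So $\mu^k$ is bounded, and $Ax^k$ is bounded by (5). Lemma 1 then shows that $x^k$ is bounded.

**Step 2: the increments vanish.** By (11), $Z^k\to0$. On every edge, therefore,
$$(\kappa-1)\Delta p^k-2\kappa h^k\to0,\qquad(\kappa-1)\Delta q^k+2h^k\to0.\tag{12}$$
Agent 1 has no predecessors. Take differences in (6), and use $\Delta\mu^{k-1}=h^{k-1}-\Delta p^{k-1}$ together with (12). This yields
$$\Delta y_1^k=|N_1|\Big(-a\Delta x_1^k+\big(\tfrac1{4\kappa}-\tfrac34\big)\Delta x_1^{k-1}\Big)+o(1).$$
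Monotonicity of $\partial f_1$ now gives
$$a\|\Delta x_1^k\|\le\big|\tfrac1{4\kappa}-\tfrac34\big|\,\|\Delta x_1^{k-1}\|+o(1).$$
The coefficient on the right is less than $a$, so $\Delta x_1^k\to0$.

If the increments vanish at one end of an edge, then $h^k\to0$ by (12). They then vanish at the other end, because $\Delta q^k-\Delta p^{k-1}=\Delta h^k$. Connectivity gives $\Delta x^k\to0$, and $p^k-q^k=\Delta p^k-h^k$ gives $Ax^k\to0$.

**Step 3: convergence.** By (7) and the closedness of the graph of $\partial F$, every cluster point of $w^k$ is a saddle point. Center at one of them. Along the corresponding subsequence, $w^k,w^{k-1},y^k,y^{k-1}$ tend to zero, and so does $V^k$ by (8). By (11), $V^k\to0$ along the whole sequence.

Hence $3\mu^k+\mu^{k-1}\to0$, which forces $\mu^k\to0$, and Lemma 1 gives $x^k\to0$. Also $0\le F(x^k)\le g_k\to0$. The bound for the averages follows from convexity, $\sum_kg_k<\infty$ and $A\bar x^k=(\mu^0-\mu^k)/k$.

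The last assertion follows from Example 1 in Section V, taking $a=b$ slightly below $3/2$. ∎

### B. The rate of the last iterate

In this subsection $\epsilon_1,\epsilon_2>0$, as in [1]. The letters $c,C$ denote positive constants that depend only on $\epsilon_1,\epsilon_2$ and may change from line to line. The constants $c_\eta,C_\eta$ may also depend on $\eta$. None of them depends on the graph, the numbering of the agents, the costs, $d$ or $\rho$.

Define
$$\|x\|_\Gamma^2=\sum_{e_{ij}}\big(\|x_i+x_j\|^2+2\epsilon_2\|x_i\|^2+2\epsilon_1\|x_j\|^2\big),\qquad\|w\|_*^2=\rho\|x\|_\Gamma^2+\rho^{-1}\|\lambda-\rho Ex\|^2 .$$
The form $\|w\|_*^2$ lies between $c$ and $C$ times $\rho\|x\|_D^2+\rho^{-1}\|\lambda\|^2$. Let $R$ be the distance in this norm from $w^0$ to the set of saddle points, attained at $(x^*,\lambda^*)$. We center at this point.

As in [6], [7], the residual is the step length
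$$r_k=\|w^k-w^{k-1}\|_*.$$
Each entry $[Mw]_i$ is a sum of $|N_i|$ edge terms. With $\rho=1$, the Cauchy–Schwarz inequality therefore gives
$$\|Mw\|_{D^{-1}}\le C\|w\|_*,\qquad\sum_i\|[Mw]_i\|\le C\sqrt m\,\|w\|_*.\tag{13}$$
By (7), $r_k$ thus bounds the stationarity error. The next lemma shows that it also bounds the consensus and objective errors.

**Lemma 2.** For $k\ge1$,
$$\|w^{k-1}\|_*^2-\|w^k\|_*^2=2g_k+Q_k,\qquad cr_k^2\le Q_k\le Cr_k^2.\tag{14}$$
With $s_k=\|\Delta^2w^{k+1}\|_*$, it follows that
$$cs_k^2\le r_k^2-r_{k+1}^2,\qquad\sum_kg_k\le\tfrac12R^2,\qquad\sum_kr_k^2\le CR^2,\qquad r_k\le CR/\sqrt k.\tag{15}$$
In the original variables,
$$\|Ax^k\|\le r_k/\sqrt\rho,\qquad|F(x^k)-F(x^*)|\le\big(R+\|\lambda^*\|/\sqrt\rho\big)r_k.\tag{16}$$

*Proof.* Multiply the contributions (6) by $2p^k$ and $2q^k$, and use (5). This gives the identity in (14) with
$$Q_k=\sum_{\rm edges}\big[(\Delta\mu^k+\Delta p^k+\Delta q^k)^2+2\epsilon_2(\Delta p^k)^2+2\epsilon_1(\Delta q^k)^2\big].$$
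The edge terms of $Q_k$ and of $r_k^2$ are fixed positive definite forms in three variables, so they are comparable.

Apply the same identity to the differences and use $\langle\Delta x^{k+1},\Delta y^{k+1}\rangle\ge0$. This gives the first inequality in (15), so $r_k$ is nonincreasing. The other three follow by summing (14).

Finally, (16) follows from (5) and the centered estimate
$$0\le F(x^k)\le g_k\le\tfrac12\big(\|w^{k-1}\|_*^2-\|w^k\|_*^2\big)\le Rr_k.\qquad∎$$

The following condition allows vector costs to be treated together with scalar ones.

**Assumption 3.** There is $\alpha\in(0,1]$ such that, after centering at any saddle point, $\langle u,v\rangle\ge\alpha\|u\|\|v\|$ whenever $v\in\partial f_i(u)$, for every $i$.

**Remark 2.** For $d=1$, the case of [1], Assumption 3 always holds with $\alpha=1$. For $d>1$ it holds whenever the subdifferentials are $\delta$-monotone in the sense of [19]. Sums of terms $\|u-u_0\|^p$ with $p>1$ are examples.

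Put $T=\tau/\alpha^2$.

**Lemma 3.** Under Assumptions 1–3, there is a constant $C_0$, depending only on $\epsilon_1,\epsilon_2$, such that every index $t\ge1$ has at least one of the following types:
$$\text{primal: }\ \|\Pi\lambda^t\|\le C_0\sqrt T\,r_t,\qquad\qquad\text{dual: }\ \|x^t\|_D\le C_0\sqrt T\,r_t .$$

*Proof.* Drop the index $t$. By (2) and (5), $\|x_i-x_1\|\le\sqrt\Omega\,r$ for all $i$. If $\|x_1\|\le4\sqrt\Omega\,r/\alpha$, then $\|x\|_D\le5\sqrt T\,r$, and the index is dual.

Otherwise all $x_i$ are nonzero, and the unit vectors $\hat x_i=x_i/\|x_i\|$ satisfy
$$\|\hat x_i-\hat x_1\|\le2\|x_i-x_1\|/\|x_1\|\le\alpha/2.$$
Assumption 3 then gives $\langle\hat x_1,y_i\rangle\ge\frac\alpha2\|y_i\|$. The entries of $A^{\rm T}\lambda$ sum to zero, so (7) and (13) yield
$$\sum_i\|y_i\|\le\frac2\alpha\Big\|\sum_iy_i\Big\|\le\frac{C\sqrt m\,r}\alpha .$$
By (7) and (13) again, $\sum_i\|[A^{\rm T}\lambda]_i\|\le C\sqrt m\,r/\alpha$. By (3), the index is primal. ∎

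While the type stays fixed, the iteration obeys the descent inequality of a gradient flow for $F$ or for $F^{\rm c}$, up to terms that telescope. This leads to the next estimate.

**Lemma 4.** Let $0<\eta\le1/2$, $j\ge1$ and $l\ge2j$. If the indices $j,\dots,l$ are all primal or all dual, then
$$(l-2j)^2r_l^2\le R^2\Big(\frac1{1-\eta}+C_\eta Te^{-c_\eta j/T}\Big).\tag{17}$$

*Proof.* We first construct numbers $\Psi_t\in[0,g_t]$ and $\chi_t$, with $|\chi_t|\le C\sqrt T\,r_t^2$, such that
$$\Psi_{t+1}-\chi_{t+1}\le\Psi_t-\chi_t-r_{t+1}^2+C\sqrt T\,r_ts_t\qquad(j\le t<l).\tag{18}$$

*Primal case.* Take $\Psi_t=F(x^t)$ and $\chi_t=\langle\lambda^t,\Delta\mu^t\rangle$. Expanding (7) on each edge, with $\Delta\lambda=\Delta\mu-\Delta q$, gives the identity
$$\langle y^k,\Delta x^k\rangle=-r_k^2+\langle\Delta\lambda^k,\Delta\mu^k\rangle+\langle\lambda^k+(B-E)\Delta x^k,A\Delta x^k\rangle.\tag{19}$$
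By convexity, $\Psi_{t+1}-\Psi_t\le\langle y^{t+1},\Delta x^{t+1}\rangle$. Since $A\Delta x^{t+1}=-\Delta^2\mu^{t+1}$, identity (19) turns this into
$$\Psi_{t+1}-\Psi_t\le-r_{t+1}^2+\chi_{t+1}-\chi_t-\big\langle\lambda^t+\lambda^{t+1}+(B-E)\Delta x^{t+1},\Delta^2\mu^{t+1}\big\rangle .$$
The increments of $\mu$ lie in the range of $A$. Hence $\lambda$ may be replaced by $\Pi\lambda$, both here and in $\chi_t$. The primal bound now gives (18) and the bound on $\chi_t$.

*Dual case.* Put $M'w=\Gamma x-E^{\rm T}\mu$. This map also satisfies (13). Take $\Psi_t=F^{\rm c}(y^t)$ and $\chi_t=\langle x^t,M'\Delta w^t\rangle$. By (5),
$$\langle Ax^{t+1},\Delta\lambda^{t+1}\rangle=-r_{t+1}^2+\langle\Delta x^{t+1},M'\Delta w^{t+1}\rangle .$$
Convexity and (7) therefore give
$$\begin{aligned}\Psi_{t+1}-\Psi_t&\le\langle x^{t+1},\Delta y^{t+1}\rangle\\&=-r_{t+1}^2+\chi_{t+1}-\chi_t-\langle x^t,M'\Delta^2w^{t+1}\rangle-\langle x^{t+1},M\Delta^2w^{t+1}\rangle .\end{aligned}$$
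The dual bound and (13) give (18) and the bound on $\chi_t$.

*Summation.* We have $r_t\le r_{t+1}+s_t$. By Young's inequality and (15), the last term of (18) is at most
$$\eta r_{t+1}^2+\beta(r_t^2-r_{t+1}^2),\qquad\beta=C_\eta T.$$
Enlarge $C_\eta$ so that $|\chi_t|\le\beta r_t^2$. Put $\Sigma_t=\sum_{u=t+1}^lr_u^2$. Summing (18) from $t$ to $l-1$ yields, for $j\le t\le l$,
$$(1-\eta)\Sigma_t\le\Psi_t+2\beta r_t^2=\Psi_t+2\beta(\Sigma_{t-1}-\Sigma_t).$$
With $\theta=(1-\eta)/(1-\eta+2\beta)\ge c_\eta/T$, this reads
$$\Sigma_t\le(1-\theta)\Sigma_{t-1}+\frac{\theta}{1-\eta}\Psi_t .$$
Iterate this inequality from $\Sigma_{j-1}\le CR^2$, sum over $t\ge2j$, and use $\sum_t\Psi_t\le R^2/2$. The result is
$$\sum_{t=2j}^l\Sigma_t\le\frac{CR^2}\theta e^{-\theta j}+\frac{R^2}{2(1-\eta)}.$$
Since $\Sigma_t\ge(l-t)r_l^2$, the left side is at least $\frac12(l-2j)^2r_l^2$. ∎

Fix the numbered graph, $d$ and $\alpha$, taking $\alpha=1$ when $d=1$. Let $W_k$ be the supremum of $r_k/R$ over all costs satisfying Assumptions 1–3 and all initial points with $R>0$. The next theorem determines this worst-case rate.

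**Theorem 2.** Let $\epsilon_1,\epsilon_2>0$ and $\eta>0$. On every connected graph,
$$W_k\le\max\Big\{\frac{1+\eta}k,\ \frac{e^{-c_\eta k/T}}{\sqrt T}\Big\}\qquad\text{for all }k\ge C_\eta T.\tag{20}$$
If $d=1$, then $T=\tau$, only Assumptions 1 and 2 are needed, and
$$W_k\ge\max\Big\{\frac1{k+C\sqrt\tau},\ \frac{c\,e^{-Ck/\tau}}{\sqrt\tau}\Big\}\qquad\text{for all }k\ge1.\tag{21}$$

*Proof.* The lower bound (21) is proved by Examples 2 and 3 in Section V.

For (20), it suffices to take $\eta\le1/12$ and to prove the bound with $\nu=[(1-\eta)(1-6\eta)]^{-1}$ in place of $1+\eta$. Let $k\ge1/\eta$, $j=\lceil\eta k\rceil$ and $l=k-j$. Then $l-2j\ge(1-6\eta)k$. Every trajectory falls into one of two cases.

*Case 1: the indices $j,\dots,l$ have a common type.* Use (17), $r_k\le r_l$, and the inequality $X+Y\le\max\{X/(1-\eta),Y/\eta\}$. They give
$$\frac{r_k}R\le\max\Big\{\frac\nu k,\ \frac{C_\eta\sqrt T}k\,e^{-c_\eta k/T}\Big\}.\tag{22}$$

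*Case 2: they have no common type.* By Lemma 3, there is $t$ with $j\le t<l$ such that one of $t,t+1$ is primal and the other is dual. The step between them has length $r_{t+1}\le r_t$. Hence
$$\|x^t\|_D+\|\Pi\lambda^t\|\le C\sqrt T\,r_t.$$
The pair $(0,(I-\Pi)\lambda^t)$ is a saddle point of the centered problem. So $w^t$ is within distance $C_1\sqrt T\,r_t$ of a saddle point, for a constant $C_1\ge1$. Regarding $w^t$ as a new initial point gives
$$\frac{r_k}R\le C_1\sqrt T\,W_tW_{k-t},\qquad t\ge\eta k,\quad k-t\ge\eta k.\tag{23}$$

*Induction.* Put $Y_k=C_1\sqrt T\,W_k$. By (15), $Y_k\le C\sqrt{T/k}$. Choose $k_0$ to be a multiple of $T$, with a factor depending only on $\eta,\epsilon_1,\epsilon_2$, so large that for all $k\ge k_0$
$$Y_k\le\eta\qquad\text{and}\qquad C_1C_\eta T/k\le1,$$
where $C_\eta$ is the constant in (22). Let $c'=\min\{c_\eta,\eta T/k_0\}$. We claim that
$$Y_k\le\max\{\nu C_1\sqrt T/k,\ e^{-c'k/T}\}\qquad(k\ge k_0).\tag{24}$$

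For $k_0\le k\le k_0/\eta$, this holds because $Y_k\le\eta\le e^{-1}$. Let $k>k_0/\eta$, and assume (24) for smaller indices. In Case 1, (22) bounds $C_1\sqrt T\,r_k/R$ by the right side of (24). In Case 2, (23) bounds it by $Y_tY_{k-t}$, and (24) applies to both factors.

- If one factor is bounded by the first term of (24), it is at most $\nu C_1\sqrt T/(\eta k)$. The other factor is at most $\eta$, so the product is at most $\nu C_1\sqrt T/k$.
- Otherwise both factors are bounded by the exponential term, and the product is at most $e^{-c'k/T}$.

Taking the supremum over trajectories proves (24), and hence (20). ∎

**Corollary 1.** Let $d=1$ and $\epsilon_1,\epsilon_2>0$. On every connected graph the following hold.

1. $\lim_{k\to\infty}kW_k=1$.
2. If $\tau\ge C$, the last index $k$ with $kW_k>2$ is $\Theta(\tau\log\tau)$.
3. For $0<\varepsilon\le c\tau^{-1/2}$, the least $k$ with $W_k\le\varepsilon$ is $\Theta\big(\varepsilon^{-1}+\tau\log\frac1{\tau\varepsilon^2}\big)$.
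4. For every fixed instance, $r_k$, $\|Ax^k\|$ and $|F(x^k)-F(x^*)|$ are $o(1/k)$.

The constants implied by $\Theta$ depend only on $\epsilon_1,\epsilon_2$.

*Proof.* Items 1–3 follow by comparing (20) with (21). For item 4, restart at $\lfloor k/2\rfloor$. The distance from this iterate to the saddle points tends to zero by Theorem 1. Now apply (20) and (16). ∎

**Remark 3.** The spectral gap does not determine the transient. The complete graph has normalized spectral gap of order one, yet its transient has length $\Theta(n\log n)$. Network independence here refers to the ratio $r_k/R$. The distance $R$ itself depends on the graph, as does the initial energy in [1].

## V. Worst-Case Examples

All examples have $d=1$ and $\rho=1$, and each can be realized with finite-valued costs.

### A. Example 1: divergence when $a+b<3$

Take the cycle with edges $e_{12},\dots,e_{n-1,n},e_{1n}$ and $n$ even. Let $f_i(u)=\delta u^2/2$ with $\delta>0$. For $z<-1$, consider
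$$x_i^k=z^k(-1)^iv_i,\qquad\mu^k=-\frac z{z-1}Ax^k.$$
These sequences satisfy (5). By (6), they form a trajectory exactly when $X(z)v=0$. Here $X(z)$ is $\delta z(z-1)I$ plus the sum, over the edges $e_{ij}$, of the blocks
$$\begin{bmatrix}a(z-1)^2+2z-1&z\\3z-2&b(z-1)^2+2z-1\end{bmatrix}$$
placed in rows and columns $i,j$.

For $z\le-1$, the off-diagonal entries of $X(z)$ are nonpositive. By the Perron–Frobenius theorem, its eigenvalue of least real part is real. This eigenvalue is continuous in $z$, and diagonal dominance makes it positive for large $|z|$. It is negative at $z=-1$ if some positive vector $v$ satisfies $X(-1)v<0$.

To find such a vector, first set $\delta=0$. Since $a+b<3$, there is $t\in(1,2)$ with $t+5/t>4(a+b)-6$. For $0<\gamma<1$, put
$$v_i=t^{i-n}-(1-\gamma)(5/t)^{i-n}>0 .$$
The entries of $X(-1)v$ are as follows.

- For $1<i<n$, the entry is $(4a+4b-6-t-5/t)v_i$, which is negative.
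- The last entry is $(8b-6)\gamma-5v_{n-1}-5v_1$. Since $v_{n-1}\ge1/t-t/5>0$, it is negative for small $\gamma$, uniformly in $n$.
- The first entry is $(8a-6)v_1-v_2-\gamma$. Since $v_1\le t^{1-n}$, it is negative for large $n$.

These strict inequalities persist for small $\delta>0$. Hence $X(z)$ is singular at some $z<-1$, and a null vector gives an unbounded trajectory.

### B. Example 2: the constant 1

Let $\epsilon_1,\epsilon_2>0$, and fix any graph and any $k\ge1$. Choose $\varphi$ with $A\varphi=\Pi\mathbf 1$ and $\varphi_1=0$. For $0\le t\le k$, put
$$x^t=\varphi+(k-t)\mathbf 1,\qquad\lambda^t=\bar\lambda+(t-k)(I-\Pi)\mathbf 1 .$$
Then (5) holds, and $\Delta w^t$ is a constant vector $\xi$ independent of $\bar\lambda$. Let $r=\|\xi\|_*>0$.

Choose $\bar\lambda$ in the range of $A$ so that $y=A^{\rm T}\bar\lambda-M\xi$ vanishes outside node 1. This is possible because the graph is connected. Identity (19) gives $y_1=r^2$. Since $x_1^t\ge0$, the sequence is a trajectory for the costs $f_1(u)=r^2|u|$ and $f_i=0$ for $i>1$. The origin is a saddle point of this problem.

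By (2), $\|\varphi\|_D\le\sqrt\tau\,r$. Since $y_1=-\sum_i[M\xi]_i$, inequalities (3) and (13) give $\|\bar\lambda\|\le C\sqrt\tau\,r$. Therefore
$$R\le kr+\|w^k\|_*\le(k+C\sqrt\tau)r,$$
while $r_k=r$. This is the first bound in (21).

### C. Example 3: the transient

Let $\epsilon_1,\epsilon_2>0$ and fix any graph. By the definition of $\Omega$, there is a vector $u$ that takes the values $0$ and $1$ at two nodes and has $\|Au\|^2=1/\Omega$. We have $\|u\|_D^2+\|\mathbf 1-u\|_D^2\ge m$. Replacing $u$ by $\mathbf 1-u$ if necessary, we obtain a node $o$ with
$$u_o=0,\qquad\|u\|_D^2\ge\tfrac\tau4\|Au\|^2.\tag{25}$$

For now, let $f_o$ be the indicator function of $\{0\}$ and let all other costs vanish. One iteration is then a linear map $\mathcal S$, and $g_k=0$ for all $k$. The map preserves the subspace
$$\mathcal Z=\{w:x_o=0,\ \mu\in\operatorname{range}A\}.$$
Operator norms and adjoints below refer to $\|\cdot\|_*$.

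*The inverse of $I-\mathcal S$.* Let $w^0\in\mathcal Z$. By (2), $\|x^1\|_D\le\sqrt\tau\,r_1$. Since $y^1$ vanishes outside $o$, the argument of Example 2 gives $\|\Pi\lambda^1\|\le C\sqrt\tau\,r_1$. As $\mu^1=\Pi(\lambda^1-Ex^1)$, it follows that $\|w^0\|_*\le C\sqrt\tau\,r_1$. Thus $K=(I-\mathcal S)^{-1}$ exists on $\mathcal Z$, and $\|K\|\le C\sqrt\tau$.

Next take $w^0=(u,(I-\Pi)Eu)\in\mathcal Z$, for which $A^{\rm T}\lambda^0=0$. For $i\ne o$, (6) gives
$$(a|S_i|+b|P_i|)\Delta x_i^1=-[(A+E)^{\rm T}Au]_i .$$
Hence $\|\Delta x^1\|_D\le C\|Au\|$, and so $r_1\le C\|Au\|$. By (25), $\|K\|\ge c\sqrt\tau$.

*A slow eigenvalue.* Complexify $\mathcal Z$. For $\xi=w-\mathcal Sw$, identity (14) gives
$$0\le\|w\|_*^2-\|\mathcal Sw\|_*^2\le C\|\xi\|_*^2.\tag{26}$$
Since $2\operatorname{Re}\langle K\xi,\xi\rangle_*=\|w\|_*^2-\|\mathcal Sw\|_*^2+\|\xi\|_*^2$, it follows that $\|K+K^*\|\le C$.

We now use triangular truncation, as in [20]. In an orthonormal Schur basis, the strictly upper triangular part of $K$ equals that of $K+K^*$. Repeated halving of the index set splits this part into at most $\lceil\log_22n\rceil$ matrices. Each consists of submatrices of $K+K^*$ with disjoint rows and columns, so each has norm at most $C$. The spectral radius of $K$ is therefore at least $c\sqrt\tau-C\log(2n)$.

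Recall that $n\le\tau$. If $\tau$ exceeds a suitable constant $\tau_0$, then $\mathcal S$ has an eigenvalue $\zeta$ with
$$c\tau^{-1/2}\le|1-\zeta|\le C\tau^{-1/2}.$$
By (26), $1-|\zeta|^2\le C/\tau\le1/2$. Starting from the real part or from the imaginary part of an eigenvector gives
$$r_k/R\ge|1-\zeta|\,|\zeta|^{k-1}\ge c\tau^{-1/2}e^{-Ck/\tau}.$$
The numbers $y_o^t$ are bounded along this trajectory. Hence the indicator may be replaced by $f_o=L|\cdot|$ with $L$ large, without changing the iterates.

If $\tau\le\tau_0$, Example 2 gives $W_k\ge ce^{-k}\ge c\tau^{-1/2}e^{-\tau_0k/\tau}$. This completes the proof of (21).

## VI. Conclusion

The distributed parallel ADMM of [1] has been shown to converge under condition (10), whose constant is best possible. For positive parameters and scalar convex costs, its worst-case last-iterate residual is asymptotic to $R/k$ on every graph, after a transient governed by the commute time.

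Two questions are not settled here. Theorem 1 and Example 1 give the exact convergence threshold when $a=b$, but leave undecided the pairs with $a+b\ge3$ that violate (10). For vector costs, we do not know whether the dependence of (20) on $\alpha$ is optimal.
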